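\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\ftl}{\mathcal{L}_{\mathrm{FTL}}}
\newcommand{\fo}{\mathcal{L}_{\mathrm{FO}}}
\newcommand{\Stop}{\mathsf{Stop}}
\newcommand{\pr}[1]{\mathrm{#1}}

\title{When Prenex Classifiers Suffice for PDDL Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers of planning agents have been learned in a first-order temporal logic whose quantifiers all stand in front of the formula. Since quantifiers do not commute with temporal modalities, we ask on which STRIPS domains this restriction is harmless. The answer is a dichotomy. Either every first-order property of plans, even one with explicit time variables, has a prenex equivalent, or no prenex formula can say that an agent stops as soon as it reaches its goal. The second case occurs exactly when some set of moves changes a fact about objects and can undo itself with the help of fresh objects. Prenex formulas can thus fail on instances without any cycle, and suffice on domains whose facts change arbitrarily often. Deciding which case holds is 2EXPTIME-complete, and EXPTIME-complete for binary predicates.
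\end{abstract}

\section{Introduction}

A long plan often follows a simple pattern. Lequen~\cite{lequen} learns such patterns from example plans, as formulas of a First-Order Temporal Logic (FTL) that tell one agent from the others across the instances of a PDDL domain. These formulas are \emph{prenex}: a block of quantifiers over objects is followed by a quantifier-free temporal formula. In classical logic, this costs nothing. In temporal logic, it is a restriction, since ``there is always some tray in the kitchen'' does not mean that some tray is always in the kitchen. Hand-written control knowledge nests quantifiers and modalities freely~\cite{bacchus}.

The question we study is whether, for a given domain, this restriction loses anything \emph{on the plans of that domain}. If it does, some agents with a first-order description have no exact classifier, however many examples and however much time the learner is given.

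On unconstrained traces, the situation is well understood. With unary predicates, prenex FTL is essentially HyperLTL~\cite{clarkson}, each object playing the role of one execution. Bozzelli, Maubert and Pinchinat~\cite{bozzelli} showed that HyperLTL cannot say that all executions satisfy a proposition at a common time. HyperLTL corresponds to the syntactic fragment of first-order logic in which executions are quantified before time~\cite{finkbeiner,bartocci}; see~\cite{chalupa} for other orders. Even with free nesting, temporal logic is weaker than first-order logic with time variables~\cite{abiteboul}. The idea of running one automaton per tuple of objects also appears in runtime verification~\cite{barringer}, where a syntactic fragment of temporal logic is translated into such automata~\cite{reger}, and in the learning of pruning rules for planners~\cite{grover}.

These results do not settle the question for a planning domain. Its plans need not contain the known counterexamples. Moreover, a plan has structure that an arbitrary trace lacks: a step that consumes an object can be referred to through that object.

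In this paper, we settle the question for every STRIPS domain. We define the \emph{core} of a domain, which is the largest set of moves that can undo one another when fresh objects are available. If the core changes no fact about objects, prenex FTL captures all of first-order logic with time variables, so that both separations above disappear. Otherwise, it cannot express one fixed, elementary behaviour, namely stopping at the goal. We also determine the complexity of this criterion. The positive half applies to individual agents as well, and covers the optimal plans of both benchmarks presented in~\cite{lequen}.

Our notion of undoing is a lifted relative of action reversibility~\cite{morak}, and the core is computed by an elimination loop in the spirit of the Sieve algorithm~\cite{srivastava}. The negative half borrows from~\cite{bozzelli} the idea of nesting more time scales than the formula has quantifiers. Here, the time scales have to be built from whichever actions the domain provides.

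Section~\ref{sec:background} recalls the planning model and the logics. Section~\ref{sec:problem} states the dichotomy and establishes its complexity. Sections~\ref{sec:translation} and~\ref{sec:lower} prove its two halves, and Section~\ref{sec:examples} applies them to concrete domains.

\section{Background}\label{sec:background}

\subsection{Planning model}

We work with typed STRIPS without constants, as in~\cite{lequen}.

\begin{definition}[Domain]
A \emph{domain} $\D$ consists of finite sets of types, predicates and action schemas. Each object has one type. Each argument of a predicate, and each parameter of a schema, accepts a given set of types. A schema has three sets $\mathsf{pre}$, $\mathsf{add}$ and $\mathsf{del}$ of well-typed atoms over its parameters. We denote by $r$ the largest number of parameters of a schema.
\end{definition}

A \emph{fluent} is a well-typed ground atom, and a \emph{state} is a set of fluents. An \emph{operator} $o$ is a schema whose parameters have been replaced by objects, not necessarily distinct, called its \emph{arguments}. It is applicable in $s$ if $\mathsf{pre}(o)\subseteq s$, and leads to $s[o]=(s\setminus\mathsf{del}(o))\cup\mathsf{add}(o)$.

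\begin{definition}[Instance and trace]
An \emph{instance} consists of a finite set of objects and two arbitrary sets of fluents over them, the initial state $I$ and the goal $G$. A \emph{trace} is the sequence of states $s_0=I,s_1,\dots,s_n$ produced by a sequence of applicable operators, together with its instance. \emph{Step} $i$ leads from $s_{i-1}$ to $s_i$. The trace is a \emph{solution trace} if $G\subseteq s_n$.
\end{definition}

We assume that an instance has an object of every type, as is needed for prenex forms in classical logic too. For a set $X$ of objects, $F(X)$ is the set of fluents whose arguments all lie in $X$, and $s|_X=s\cap F(X)$. Thus $F(\varnothing)$ is the set of nullary fluents, and $F(X)\cap F(Y)=F(X\cap Y)$.

\subsection{Logics}

\paragraph{Prenex formulas}
A formula of $\ftl$~\cite{lequen} has the form $Q_1x_1\in\tau_1\cdots Q_qx_q\in\tau_q.\,\varphi$, where $Q_i\in\{\forall,\exists\}$ ranges over the objects of type $\tau_i$. The \emph{matrix} $\varphi$ is a formula of Linear Temporal Logic (LTL), with future and past modalities, evaluated at position $0$. Its atoms are $p(\bar x)$, which is read in the current state, and $p^G(\bar x)$, which says that $p(\bar x)\in G$.

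\paragraph{Explicit time}
The logic $\fo$ is first-order logic with typed object variables and with time variables $i,j,\dots$, which range over positions. Its atoms are $i<j$, $i=j$, $p^G(\bar x)$ and $p(\bar x,i)$, the last meaning $p(\bar x)\in s_i$. By unfolding the semantics of the modalities, $\fo$ expresses every temporal formula with freely nested quantifiers.

\paragraph{Classical tools}
We use the following two results.
\begin{enumerate}[label=(T\arabic*)]
\item On non-empty finite words, LTL, with or without past modalities, defines the same languages as first-order logic with order, and these languages are regular~\cite{kamp,diekert}. Hence a sentence of $\fo$ whose object quantifiers all stand in front is equivalent to a formula of $\ftl$ with the same object quantifiers.
\item Two structures over a finite relational signature satisfy the same sentences of quantifier rank at most $d$, written $\equiv_d$, iff Duplicator wins the $d$-round Ehrenfeucht--Fra\"iss\'e game on them. The relation $\equiv_d$ has finitely many classes, each defined by a sentence~\cite{libkin}.
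\end{enumerate}

\section{The $\ftl$ completeness problem}\label{sec:problem}

\subsection{Problem definition}

\begin{problem}[$\ftl$ completeness]\leavevmode\\
\textbf{Input:} A domain $\D$.\\
\textbf{Output:} Yes iff every sentence of $\fo$ is equivalent, on the traces of $\D$, to a formula of $\ftl$.
\end{problem}

One sentence turns out to be decisive. It says that the agent only acts while the goal is not satisfied:
\[
\Stop:=\ \forall i\,\forall j.\ \Big(i<j\ \Rightarrow\ \bigvee_{p}\exists\bar x.\ p^G(\bar x)\wedge\neg p(\bar x,i)\Big).
\]
The disjunction ranges over the predicates and the admissible types of their arguments.

\subsection{The core of a domain}

\begin{definition}[Move]
A \emph{move} is a triple $(X,\sigma,\sigma')$, where $X$ is the set of arguments of an operator $o$ that is applicable in $\sigma\subseteq F(X)$, and $\sigma'=\sigma[o]$. A move, or a step of a trace, is \emph{silent} if it changes no fluent of positive arity.
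\end{definition}

We suppose that there is an unlimited supply of objects of each type, and that all sets of moves are closed under type-preserving renaming. Up to renaming, there are finitely many moves.

\begin{definition}[Open trace]
Let $M$ be a set of moves and $Y$ a finite set of objects. An \emph{open $M$-trace on $Y$} is a sequence of subsets of $F(Y)$ in which each step $(\rho,\rho')$ is labelled by a move $(X,\sigma,\sigma')\in M$ such that
\[
\rho|_{X\cap Y}=\sigma|_{X\cap Y},\qquad \rho'|_{X\cap Y}=\sigma'|_{X\cap Y},\qquad \rho\text{ and }\rho'\text{ agree outside }F(X\cap Y).
\]
The objects of $X\setminus Y$ are the \emph{helpers} of the step. An \emph{$M$-trace} is an open $M$-trace without helpers. A \emph{loop} is an open trace that ends in its first state.
\end{definition}

An operator only reads and writes fluents over its arguments. So, when $M$ contains all moves, the $M$-traces are the state sequences of the traces of $\D$. We write $uv$ for concatenation when $u$ ends in the first state of $v$.

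\begin{lemma}\label{lem:open}
Let $u$ be an open $M$-trace on $Y$.
\begin{enumerate}[label=(\alph*),nosep]
\item \emph{(Restriction)} For $Z\subseteq Y$, the sequence $u|_Z$ is an open $M$-trace on $Z$.
\item \emph{(Lifting)} Let $Z\supseteq Y$, and let $\rho\subseteq F(Z)$ be such that $u$ starts in $\rho|_Y$. Keeping the values of $\rho$ outside $F(Y)$ turns $u$ into an open $M$-trace on $Z$.
\item \emph{(Closing)} $u$ is the restriction of an $M$-trace on a finite superset of $Y$, in which each added object is an argument of exactly one step.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), rename the helpers so that they lie outside $Z$. For (c), rename the helpers so that distinct steps share none, and let $(X_i,\sigma_i,\sigma_i')$ label step $i$. Each fluent of $F(X_i)\setminus F(Y)$ mentions a helper of step $i$, so these sets are pairwise disjoint. Give such a fluent its value in $\sigma_i$ before step $i$, and its value in $\sigma_i'$ afterwards. All other new fluents are false throughout.
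\end{proof}

\begin{definition}[Core]
A move $(X,\sigma,\sigma')$ is \emph{undone by $M$} if some open $M$-trace on $X$, possibly of length zero, leads from $\sigma'$ to $\sigma$. The set $M$ is \emph{self-undoing} if it undoes each of its moves. The \emph{core} of $\D$ is the largest self-undoing set. The domain is \emph{tame} if all moves of its core are silent.
\end{definition}

Algorithm~\ref{alg:core} computes the core. Its output is self-undoing, and by induction every self-undoing set is contained in every $M_\ell$.

\begin{algorithm}[h]
\KwIn{A domain $\D$}
\KwOut{The core of $\D$}
$M_0\leftarrow$ the set of all moves\;
\For{$\ell=0,1,2,\dots$}{
$M_{\ell+1}\leftarrow\{\mu\in M_\ell\mid \mu\text{ is undone by }M_\ell\}$\;
\lIf{$M_{\ell+1}=M_\ell$}{\Return $M_\ell$}}
\caption{Core computation}\label{alg:core}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every domain $\D$, the following are equivalent.
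\begin{enumerate}[label=(\roman*),nosep]
\item $\D$ is tame.
\item Every sentence of $\fo$ is equivalent, on the traces of $\D$, to a formula of $\ftl$.
\item On the solution traces of $\D$, $\Stop$ is equivalent to a formula of $\ftl$ with prefix $\forall^*\exists^*$.
\item On the solution traces of $\D$, $\Stop$ is equivalent to a formula of $\ftl$.
\end{enumerate}
\end{theorem}

The prefix in (iii) is the one that the learner of~\cite{lequen} uses. Clearly, each of (ii) and (iii) implies (iv). Section~\ref{sec:translation} shows that (i) implies (ii) and (iii), and Section~\ref{sec:lower} that (iv) implies (i).

\subsection{Complexity}

\begin{proposition}\label{prop:complexity}
The $\ftl$ completeness problem is 2EXPTIME-complete. For every fixed $a\geq2$, its restriction to predicates of arity at most $a$ is EXPTIME-complete.
\end{proposition}

The lower bounds go through the following problem. A \emph{branching program} on pairs of words is an acyclic graph with a source and a distinct sink, whose edges each test that a given bit of one of the two words has a given value. It accepts a pair if all tests succeed on some path from the source to the sink. By prepending tests whose two outcomes lead to the same node, we ensure that each such path tests every bit of both words.

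\begin{problem}[Closed Set]\leavevmode\\
\textbf{Input:} Irreflexive relations $E_1,E_2$ on $\{0,1\}^n$, given by branching programs.\\
\textbf{Output:} Yes iff some non-empty $C\subseteq\{0,1\}^n$ is \emph{closed}, that is, each $c\in C$ has an $E_1$-successor and an $E_2$-successor in $C$.
\end{problem}

\begin{proof}[Proof of Proposition~\ref{prop:complexity}]
By Theorem~\ref{thm:main}, the problem is to decide tameness. For $|X|\leq r$, the size of $F(X)$ is polynomial if the arity is bounded, and exponential otherwise. The numbers of states on $X$ and of moves are thus singly, respectively doubly, exponential. Each round of Algorithm~\ref{alg:core} but the last removes a move, and consists of one reachability test per move in a graph on these states. This gives both upper bounds.

\emph{Closed Set is EXPTIME-hard.} Alternating polynomial space equals EXPTIME~\cite{chandra}. Take such a machine, with binary branching and a non-halting initial state, and an input. Add to its configurations a sufficiently long binary step counter, which blocks when it is full. Let $E_j(c,c')$ hold if $c$ is universal and $c'$ is its $j$-th successor, or $c$ is existential and $c'$ is any successor, or $c$ is accepting and $c'$ is initial. These relations are irreflexive. They can be checked in logarithmic space, which yields branching programs of polynomial size. The configurations of an accepting computation tree form a closed set. Conversely, in a non-empty closed set, a configuration with the largest counter is accepting, so the initial configuration belongs to the set. By downward induction on the counter, each member of the set is the root of an accepting tree.

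\emph{The domain.} We use one type, unary predicates $\pr{bit}_{h,b}$, $\pr{tok}_1$, $\pr{tok}_2$, and a binary predicate $\pr{at}_v$ for each node $v$ of the two programs. All schemas have parameters $(x,y)$, which stand for the two words. An edge $v\to v'$ testing that bit $h$ of $z\in\{x,y\}$ equals $b$ gives the schema
\[
\mathsf{pre}=\{\pr{at}_v(x,y),\pr{bit}_{h,b}(z)\},\quad
\mathsf{del}=\{\pr{at}_v(x,y),\pr{bit}_{h,1-b}(z)\},\quad
\mathsf{add}=\{\pr{at}_{v'}(x,y)\}.
\]
Program $j$ also gets a \emph{return edge} from its sink to its source, with the schema $\pr{ret}_j$:
\[
\mathsf{pre}=\mathsf{del}=\{\pr{at}_{\pr{sink}_j}(x,y),\pr{tok}_1(y),\pr{tok}_2(y)\},\quad
\mathsf{add}=\{\pr{at}_{\pr{source}_j}(x,y),\pr{tok}_j(x)\}.
\]
An object $z$ \emph{carries} the word $c$ if $\pr{bit}_{h,b}(z)$ holds exactly when $c_h=b$. No move is silent, so it suffices to show that the core is non-empty iff a non-empty closed set exists.

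\emph{From the core to a closed set.} Consider a core move given by an edge of program $j$, with arguments $(x,y)$. Undoing it yields a loop of core moves on $\{x,y\}$. No $\pr{bit}$ fluent is ever added, so these fluents are constant along the loop. If the loop uses an edge leaving $v$ with arguments $(x,y)$, it falsifies $\pr{at}_v(x,y)$. It must then also use an edge entering $v$, with the same arguments. Going backwards, we find a cycle of used edges, which consists of the return edge and a source-to-sink path of program $j$. The preconditions and deletions along this path show that $x$ and $y$ carry words $c$ and $c'$ with $E_j(c,c')$. In particular, $x\neq y$.

Let $C$ be the set of words carried by $y$ in core moves given by some $\pr{ret}_j(x,y)$. We have just seen that $C$ is non-empty if the core is. Such a move falsifies both tokens of $y$. For each $j'\in\{1,2\}$, undoing it therefore requires a core move $\pr{ret}_{j'}(y,z)$, in which $y$ still carries the same word. Then $z$ carries an $E_{j'}$-successor of that word, and this successor is in $C$. So $C$ is closed.

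\emph{From a closed set to the core.} For each $c\in C$ and each $j$, choose an $E_j$-successor $c^j\in C$ and a path that accepts $(c,c^j)$. Shrink $C$ to a minimal non-empty set closed under both maps $c\mapsto c^j$. By minimality, every member of $C$ is of the form $c^j$ with $c\in C$. Let $M$ contain the moves on distinct objects $x,y$ such that:
\begin{itemize}[nosep]
\item $x$ carries some $c\in C$, and $y$ carries some $c^j$;
\item the only true binary fluent is $\pr{at}_v(x,y)$, for a node $v$ of the chosen path;
\item the operator follows this path, or takes the return edge if $v$ is the sink.
\end{itemize}
The tokens are arbitrary, subject to the preconditions. On an object that carries a word of $C$, a return move of $M$ whose other argument is a helper can set either token, or clear both when both are set. So the tokens of $x$ and $y$ can be adjusted at will, without any other effect on $F(\{x,y\})$. A move of $M$ is undone by going round the rest of its cycle, adjusting the tokens before the return edge and at the end. Hence $M$ is self-undoing. As EXPTIME is closed under complement, this proves the bound for arity $2$.

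\emph{Unbounded arity.} Alternating exponential space equals 2EXPTIME~\cite{chandra}. Words now have length $2^n$. Each $E_j$ is checked by a machine with a polynomial binary work tape, which reads the input bit addressed by its first $n$ cells, and reads all bits in every accepting run. Give this machine a binary step counter. Before accepting, let it erase its tape and idle until the counter is full. Its configuration graph is then a branching program, in which some edges test nothing.

We encode this graph with tuples, as is customary for Datalog~\cite{dantsin}. All predicates and schemas above receive two more arguments $o_0,o_1$, which represent the digits. The address $h$ of $\pr{bit}_{h,b}$ becomes an $n$-tuple of arguments. In $\pr{at}_v$, the index keeps the control state and head position, while the tape and counter become arguments. There is one schema for each transition, head position and length of the carry in the counter. It has $o_0$ or $o_1$ in the cells that it may rewrite, and the same parameter before and after in every other cell. Thus there are polynomially many schemas, and each $\pr{at}$ atom of a schema contains all its parameters. Finally, every schema requires $\pr{zero}(o_0)$ and deletes $\pr{zero}(o_1)$, for a new predicate that is never added. This forces $o_0\neq o_1$ in every core move, so no core move is silent.

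In a loop on $X$, a step that adds an $\pr{at}$ fluent of $F(X)$ has no helpers. The backward argument therefore again gives a cycle of used edges, with fixed $x,y,o_0,o_1$. If we read $o_1$ as $1$ and every other object as $0$, each edge other than the return edge increases the counter. So the cycle passes through the return edge, after which all cells contain $o_0$ or $o_1$, and it is an accepting run. The rest of the proof is unchanged, with words and tokens taken relative to $(o_0,o_1)$. In the set $M$, the objects $x,y,o_0,o_1$ are distinct, $\pr{zero}$ holds of $o_0$ only, and all fluents not described above are false.
\end{proof}

\section{Translation to prenex form}\label{sec:translation}

The idea is to refer to each position of a trace through a bounded number of objects. We first isolate the property that makes this possible, since it also holds for many agents in domains that are not tame.

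\subsection{Clocked traces}

A \emph{segment} is an interval $[a,b]$ of positions, and its steps are $a+1,\dots,b$. \emph{Cutting} step $i$ replaces it by the segments $[a,i-1]$ and $[i,b]$.

\begin{definition}[Clocked trace]
A step $i$ is \emph{$k$-rare} in a segment if there is a set $X$ of at most $k$ objects such that at most $k$ steps $j$ of the segment satisfy $(s_{j-1}|_X,s_j|_X)=(s_{i-1}|_X,s_i|_X)$. A \emph{round} cuts, in every current segment, all the steps that are $k$-rare in it. A trace $s_0,\dots,s_n$ is \emph{$k$-clocked} if only silent steps remain after $k$ rounds, starting from $[0,n]$.
\end{definition}

\begin{lemma}\label{lem:tame}
If $\D$ is tame, there is a $k$ such that all traces of $\D$ are $k$-clocked.
\end{lemma}

\begin{proof}
Let $M_h$ be the output of Algorithm~\ref{alg:core}, and $k=\max(h,r,1)$. Label each step by its move. We show by induction that the steps remaining after $\ell$ rounds have labels in $M_\ell$. Consider a segment with labels in $M_\ell$, and a step of it labelled $(X,\sigma,\sigma')\notin M_{\ell+1}$. If two steps $j<j'$ of the segment both restricted to $(\sigma,\sigma')$ on $X$, then $s_j|_X,\dots,s_{j'-1}|_X$ would be an open $M_\ell$-trace from $\sigma'$ to $\sigma$, and the move would be in $M_{\ell+1}$. So the step is $k$-rare, and is cut. After $h$ rounds only core moves remain, and they are silent.
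\end{proof}

\subsection{Naming positions}

A \emph{name} is a function $f(\bar y,\bar\imath)$ from objects and positions to positions, whose graph is defined, on all traces, by a formula of $\fo$ without object quantifiers. When the description of a name matches no position, its value is $0$. Names are closed under composition. A \emph{block} of a trace is a maximal segment whose steps are all silent.

\begin{lemma}\label{lem:blocks}
For each $k$, there is a finite set $N$ of names $f(\bar y)$ such that, in every $k$-clocked trace, each endpoint of each block equals $f(\bar o)$ for some $f\in N$ and some objects $\bar o$.
\end{lemma}

\begin{proof}
Let $N_0$ contain the constant name $0$. To obtain $N_{\ell+1}$, add to $N_\ell$ all names of the form
\begin{quote}
``the $c$-th position $i>f(\bar y)$ such that the atoms over $\bar z$ have truth values $\alpha$ at $i-1$ and $\beta$ at $i$''.
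\end{quote}
Here $f\in N_\ell$, $c\leq k$, $\bar z$ is a fresh tuple of at most $k$ typed variables, and $\alpha,\beta$ are valuations of the well-typed atoms over $\bar z$, nullary ones included. Each $N_\ell$ is finite.

By induction, $N_\ell$ names the first position of every segment obtained after $\ell$ rounds. Indeed, if step $i$ is $k$-rare in $[a,b]$, we let $f$ name $a$ and let $\bar z$ enumerate the witness $X$. All non-silent steps are cut within $k$ rounds, so $N_k$ names the first position of every block. The last position of a block is either the last position of the trace or the predecessor of such a position. We add these names to $N_k$ to get $N$.
\end{proof}

A block can be arbitrarily long, so we cannot name all its positions. It is enough to name a representative of each.

\begin{lemma}\label{lem:elim}
For each $k$ and each formula $\chi(\bar x,\bar\imath,j)$ of $\fo$, there is a finite set $N'$ of names such that, on $k$-clocked traces,
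\[
\exists j.\,\chi\ \equiv\ \bigvee_{f\in N'}\exists\bar y.\ \chi(\bar x,\bar\imath,f(\bar y,\bar\imath))
\qquad\text{and}\qquad
\forall j.\,\chi\ \equiv\ \bigwedge_{f\in N'}\forall\bar y.\ \chi(\bar x,\bar\imath,f(\bar y,\bar\imath)).
\]
\end{lemma}

\begin{proof}
Let $d$ be the quantifier rank of $\chi$, and $d'=d+|\bar\imath|+1$. Fix a trace and values for $\bar x$ and $\bar\imath$. For a segment $B$ and $j\in B$, let $w(B,j)$ be the word that records, at each position of $B$, the true nullary fluents and the variables among $\bar\imath,j$ that point there.

Suppose that $B$ is a block and $w(B,j)\equiv_{d'}w(B,j')$. We claim that $\chi$ has the same value at $j$ and $j'$. In the game on the two words, let Spoiler first select the marked positions, which leaves Duplicator with a strategy for at least $d$ further rounds. In the game on the trace, Duplicator follows this strategy inside $B$, and copies every choice of an object or of a position outside $B$. The order and the nullary fluents are preserved. So are the other fluents, which are constant on $B$. The claim follows by (T2).

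Let $N'$ contain, for all $g,g'$ in the set $N$ of Lemma~\ref{lem:blocks} and each class $\theta$ of $\equiv_{d'}$, the name
\begin{quote}
``the least $j$ in $B=[g(\bar y_1),g'(\bar y_2)]$ such that $w(B,j)\in\theta$''.
\end{quote}
It is definable without object quantifiers, by relativizing to $B$ a sentence that defines $\theta$. For any position $j$, one of these names yields, for suitable objects, a position in the block of $j$ with the same class, hence with the same value of $\chi$. Both equivalences follow.
\end{proof}

\begin{proposition}\label{prop:translation}
For every domain, every $k$ and every sentence $\Phi$ of $\fo$, some formula of $\ftl$ is equivalent to $\Phi$ on all $k$-clocked traces. If $\Phi$ has a classical prenex form $\forall^*\exists^*$, counting quantifiers of both kinds, this formula can be chosen with prefix $\forall^*\exists^*$.
\end{proposition}

\begin{proof}
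Put $\Phi$ in classical prenex form, and apply Lemma~\ref{lem:elim} to each time quantifier, from the outside in. The result is built with $\wedge$, $\vee$ and object quantifiers from copies of the quantifier-free part of $\Phi$, in which the time variables are replaced by composed names. Each copy is equivalent to a formula without object quantifiers or free time variables. We move the object quantifiers to the front and apply (T1). Every time quantifier has been replaced by object quantifiers of the same kind. So if $\Phi$ was $\forall^*\exists^*$, no universal object quantifier lies in the scope of an existential one, and the universal ones can be moved out first.
\end{proof}

Since $\Stop$ is a $\forall^*\exists^*$ sentence, Lemma~\ref{lem:tame} and Proposition~\ref{prop:translation} show that (i) implies (ii) and (iii) in Theorem~\ref{thm:main}.

\section{Indistinguishable plans}\label{sec:lower}

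In this section, $M$ is a self-undoing set that contains a non-silent move. We fix a number $q$ of quantifiers and a complete deterministic automaton with states $Q$ and alphabet $\Sigma$, which will stand for the matrix of a formula. Let $e=|Q|!$ and $\kappa=\max(q,r)$.

\begin{definition}[View]
A \emph{view} is a pair $V=(S,\lambda)$, where $S$ is a set of at most $q$ objects and $\lambda:2^{F(S)}\to\Sigma$. For an open trace $u=s_0,\dots,s_n$ on a superset of $S$, we denote by $\delta_V(u):Q\to Q$ the map induced by the word $\lambda(s_1|_S)\cdots\lambda(s_n|_S)$. The view \emph{confuses} $u$ and $u'$ if $\delta_V(u)=\delta_V(u')$.
\end{definition}

We compose maps from left to right, so that $\delta_V(uv)=\delta_V(u)\delta_V(v)$.

\subsection{Hiding a difference from the current objects}

The \emph{rank} of a map is the size of its image. The rank of a product is at most that of any factor. The next lemma is a classical property of the minimal ideal of a finite monoid.

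\begin{lemma}\label{lem:rank}
Let $\mathcal N$ be a monoid of maps on $Q$, and let $w$ have minimal rank in $\mathcal N$. Then $(wxw)^e$ is the same map for all $x\in\mathcal N$.
\end{lemma}

\begin{proof}
The map $(wxw)^e$ is idempotent, by the choice of $e$. Its image is contained in that of $w$, and it merges any two states that $w$ merges. Its rank is no smaller than that of $w$, so it has the same image and the same kernel as $w$. An idempotent map is determined by these, since it sends each class of its kernel to the only point of its image in that class.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $u,u'$ be $M$-traces on $Y$ with the same first state $\rho$ and the same last state. There are $M$-traces $v,v'$ on a finite superset of $Y$, with a common first state and a common last state, both restricting to $\rho$ on $Y$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $v'$ is obtained from $v$ by replacing $e$ disjoint copies of $u$ by copies of $u'$, the fluents outside $F(Y)$ being constant during each copy;
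\item every view $(S,\lambda)$ with $S\subseteq Y$ confuses $v$ and $v'$;
\item every state of $v|_Y$ agrees with some state of $u$ outside $F(Z)$, for some $Z$ with $|Z|\leq\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Undo the steps of $u$ in reverse order, lifting each undoing trace to $Y$. This gives an open $M$-trace $\bar u$ on $Y$ from the last state of $u$ to $\rho$. Each of its states agrees with a state of $u$ outside $F(X)$, where $X$ is the argument set of the step being undone.

For a view $V=(S,\lambda)$ with $S\subseteq Y$, the maps $\delta_V(z)$, where $z$ is an open $M$-loop on $S$ at $\rho|_S$, form a monoid $\mathcal N_V$. Choose a loop $z_V$ whose map has minimal rank, and lift it to a loop on $Y$ at $\rho$. It only changes fluents of $F(S)$. Let $w$ be the concatenation of these finitely many loops.

Every open $M$-loop on $Y$ at $\rho$ restricts to a loop on $S$, so its map lies in $\mathcal N_V$. As $z_V$ is a factor of $w$, the map $\delta_V(w)$ has minimal rank in $\mathcal N_V$, for all $V$ simultaneously. By Lemma~\ref{lem:rank}, all these views confuse the loops
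\[
(w\,u\,\bar u\,w)^e\qquad\text{and}\qquad(w\,u'\,\bar u\,w)^e .
\]
Close both with Lemma~\ref{lem:open}(c), using the same helpers for corresponding steps of $w$ and $\bar u$. The steps of $u$ and $u'$ have no helpers. The resulting traces satisfy (a), (b) and (c).
\end{proof}

\subsection{Hiding it from all objects}

The helpers introduced by Lemma~\ref{lem:hide} act only once, so a formula can use them to point at the positions where $v$ and $v'$ differ. We therefore hide the difference from the helpers as well, which introduces further helpers. After $q+1$ repetitions, no view can contain an object from every generation.

\begin{proposition}\label{prop:lower}
There are two solution traces $t,t'$ of the same instance, made of the same moves of $M$ in different orders, such that $t\models\Stop$, $t'\not\models\Stop$, and every view confuses $t$ and $t'$.
\end{proposition}

\begin{proof}
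\emph{Switches.} Some move $(X,\sigma,\sigma')\in M$ makes a fluent $f$ of positive arity true. Indeed, a non-silent move either does so or falsifies such a fluent, and in the second case one of the moves that undo it does so. Let $a$ be the one-step trace $\sigma,\sigma'$, and let $b$ be an open $M$-trace on $X$ from $\sigma'$ to $\sigma$.

Let $m=(q+1)\kappa+2$. Take $m$ disjoint copies $X_i$ of $X$, with the corresponding $\sigma_i,f_i,a_i,b_i$. Let $Y=\bigcup_iX_i$ and $\rho=\bigcup_i\sigma_i$. The copies agree on nullary fluents, so $\rho|_{X_i}=\sigma_i$. Lifting each factor to $Y$, we define
\[
\pr{on}_i=a_i\,(b|_\varnothing),\qquad \pr{off}_i=(a|_\varnothing)\,b_i .
\]
Both start and end with the nullary fluents of $\sigma$, and change nothing outside $F(X_i)$. The first takes the remaining fluents of $F(X_i)$ from $\sigma_i$ to $\sigma_i'$, and the second takes them back. Consider the following loops at $\rho$:
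\[
\pr{on}_1\pr{off}_1\cdots\pr{on}_m\pr{off}_m
\qquad\text{and}\qquad
\pr{on}_1\cdots\pr{on}_m\,\pr{off}_1\cdots\pr{off}_m .
\]
Close them, using the same helpers for corresponding steps. We obtain $M$-traces $u_0,u_0'$ on some $Y_0\supseteq Y$, with the same first state and the same last state. Every state of $u_0$ contains at most one $f_i$, whereas some state of $u_0'$ contains them all.

\emph{Layers.} For $j=1,\dots,q+1$, apply Lemma~\ref{lem:hide} to $u_{j-1},u_{j-1}'$ to obtain $u_j,u_j'$ on $Y_j\supseteq Y_{j-1}$. Let $(S,\lambda)$ be a view with $S\subseteq Y_{q+1}$. Since $|S|\leq q$, there is a $j\geq1$ such that $S$ misses $Y_j\setminus Y_{j-1}$. Let $S'=S\cap Y_j=S\cap Y_{j-1}$.

By (a), $u_{q+1}'$ is obtained from $u_{q+1}$ by replacing disjoint copies of $u_j$ by copies of $u_j'$, and the fluents outside $F(Y_j)$ are constant during each copy. Within one copy, we thus have $s|_S=s|_{S'}\cup K$ for a fixed set $K$. There, $(S,\lambda)$ reads the same word as the view $(S',\lambda(\,\cdot\cup K))$, which confuses $u_j$ and $u_j'$ by (b). No replacement changes the induced map, so $(S,\lambda)$ confuses $u_{q+1}$ and $u_{q+1}'$.

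\emph{The goal.} Let $G=\{f_1,\dots,f_m\}$. The $f_i$ have non-empty, pairwise disjoint sets of arguments, so $F(Z)$ contains at most $|Z|$ of them. By (c), every state of $u_j$ contains at most $1+j\kappa<m$ of them. Hence $G$ never holds in $u_{q+1}$. By (a), it holds at some point of $u_{q+1}'$.

The common last state of these two traces restricts to $\rho$ on $Y$. Lift $\pr{on}_1\cdots\pr{on}_m$ to this state, close it with new helpers, and stop at the first state that contains $G$. Append this tail to both traces, and add an idle object of each missing type. The resulting solution traces $t,t'$ disagree on $\Stop$ as required. The new fluents are constant before the tail, so, as above, every view still confuses the two traces.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Suppose that $\D$ is not tame, and let $\psi\in\ftl$ have $q$ quantifiers and matrix $\varphi$. Let $\Sigma$ be the set of valuations of the atoms of $\varphi$. By (T1), some automaton over $\Sigma$ recognizes the models of $\varphi$. Apply Proposition~\ref{prop:lower} to the core. For an assignment of the $q$ variables, with range $S$, the valuation of the atoms in a state $s$ is a function $\lambda$ of $s|_S$, since $G$ is fixed. The traces $t,t'$ start in the same state and are confused by $(S,\lambda)$. They thus agree on $\varphi$ under every assignment, and therefore on $\psi$. So $\psi$ is not equivalent to $\Stop$.
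\end{proof}

\paragraph{Richer classifiers}
This proof only uses the fact that the matrix is regular. It remains valid if the matrix is an arbitrary automaton, if it can test the equality of objects, and if the prefix contains counting quantifiers. The projections introduced by predicate splitting~\cite{lequen}, such as $\exists z.\,p(x,y,z)$, do not help either. They become constant if we add an idle object of each type and make true all fluents that mention it.

\section{Examples}\label{sec:examples}

\paragraph{Tickets}
Consider a domain with two schemas. A traveller can ride between two places by using up a ticket, and a ticket can be renewed by spending a coin, which is never returned. The first round of Algorithm~\ref{alg:core} removes the renewals. Without them, no ride can be undone, so the second round leaves an empty core. Prenex formulas are therefore complete, although positions and tickets can change arbitrarily often. A step is named as ``the first use of ticket $y$ after coin $x$ is spent''.

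\paragraph{Peg solitaire}
A jump on three distinct cells $x,y,z$ is the move from
\[
\{\pr{line}(x,y,z),\pr{peg}(x),\pr{peg}(y),\pr{hole}(z)\}
\quad\text{to}\quad
\{\pr{line}(x,y,z),\pr{hole}(x),\pr{hole}(y),\pr{peg}(z)\}.
\]
This single move is self-undoing: using helpers, jump into $x$, jump into $y$, and jump out of $z$. In the instances that Proposition~\ref{prop:lower} builds from it, each cell is either a peg or a hole, and each line joins three distinct cells. Every jump then removes a peg. So $\Stop$ is not expressible even on instances where no state can be revisited and all plans have fewer steps than there are objects.

Prenex formulas also fail on optimal plans. Mark the cells of $f_1,\dots,f_m$ with a static predicate, and take as goal the common last state of $u_{q+1}$ and $u_{q+1}'$. The goal fixes the number of pegs, so both traces are optimal. Only one of them has, at some point, a peg on every marked cell. Yet every view confuses them.

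\paragraph{Spanner}
In the usual instances of this domain, an operator walks down a one-way corridor, picks up single-use spanners and tightens nuts. Each step falsifies a fluent on at most two objects: a position of the operator, a position of a spanner, or the looseness of a nut. None of these is falsified twice, so every step is $2$-rare and every trace is $2$-clocked. By Proposition~\ref{prop:translation}, every first-order behaviour on these instances has a prenex classifier.

\paragraph{Childsnack}
In the usual instances, each sandwich is made, put on a tray and served at most once, and the first round cuts these steps. The other steps move trays between any two places. Suppose that an agent never moves the same tray more than $k\geq2$ times without a sandwich step in between. Then the second round cuts all remaining non-silent steps, and its traces are $k$-clocked. This includes all optimal plans, since two such moves of a tray could be merged. On the plans of these agents, prenex form loses nothing. Without such a bound, the sentence from the introduction is out of reach.

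\begin{proposition}
Consider a solvable Childsnack instance with one child and $q+2$ trays, all initially in the kitchen. On its solution traces, no formula of $\ftl$ with $q$ quantifiers is equivalent to
\[
\forall x\in\pr{Kitchen}.\ \square\,\exists y\in\pr{Tray}.\ \pr{at}(y,x).
\]
\end{proposition}

\begin{proof}
Fix a formula and an automaton for its matrix. Consider the traces of the instance that only move trays between the kitchen and the child's table, and end in the initial state. For each view $V=(S,\lambda)$, choose such a loop $z_V$ whose map has minimal rank. Each tray moves an even number of times, so all moves of trays outside $S$ can be replaced by moves of a single tray outside $S$. This does not change $z_V|_S$, and leaves some tray in the kitchen throughout. Let $w$ be the concatenation of the $z_V$, and let $x$ be a loop that empties the kitchen of trays. By Lemma~\ref{lem:rank}, every view confuses $(ww)^e$ and $(wxw)^e$. Append to both a solution that uses one tray. The formula has the same value on the two resulting traces, but only the first always has a tray in the kitchen.
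\end{proof}

\section{Conclusion}

We have characterized the STRIPS domains on which prenex temporal formulas express every first-order property of plans, and determined the complexity of recognizing them. What matters is whether moves that change facts about objects can keep undoing one another with outside help. When they cannot, objects serve as timestamps. When they can, even stopping at the goal has no prenex classifier.

Two questions remain. The dichotomy concerns all instances of a domain. For a restricted family of instances or agents, being $k$-clocked is sufficient, but we do not have a matching necessary condition. Moreover, our translation goes through Kamp's theorem and makes no attempt to keep formulas small. Since a learner enumerates formulas by size, it would be useful to know how much longer a prenex classifier must be than a nested one.

\end{document}
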